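# Cube-Root Neural Automata: Tight Precision–Size Tradeoffs for Recurrent Threshold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How many threshold neurons does a recurrent network need to simulate an arbitrary $m$-state finite automaton? Alon, Dewdney and Ott proved a lower bound of $\Omega((m\log m)^{1/3})$ in 1991, while the best constructions use $O(\sqrt m)$ neurons. We determine the answer, including its leading constant, for networks that may take several steps per input letter. For a binary alphabet and weights of $p$ bits, it is
$$(1+o(1))\max\Big\{(m\log_2 m)^{1/3},\ \sqrt{(m\log_2 m)/p}\Big\}.$$

Thus the $\sqrt m$ bound can be beaten, and precision replaces neurons at the information-theoretic rate until a weight has as many bits as the network has neurons. We also determine, up to a logarithmic factor, the size needed under any limit on the number of steps per letter that exceeds a fixed constant.

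The main construction stores data in a hash of each neuron's Chow parameters. The network recovers the data by running through its own configurations.

## 1 Introduction

Recurrent networks of threshold neurons are the oldest mathematical model of neural computation (McCulloch & Pitts, 1943). They recognize exactly the regular languages (Kleene, 1956), and simulations of automata remain a basic tool for analyzing recurrent language models (Svete & Cotterell, 2023). This equivalence says little about efficiency. A network of $n$ neurons has $2^n$ configurations, but only about $n^2$ weights with which to specify the transitions among them.

**Minsky's Problem.** Minsky (1967) gave a network with $O(m)$ neurons for every $m$-state automaton over a fixed alphabet. The problem is to find the least number of neurons that suffices for all such automata.

**Prior Work on Network Size.** Alon, Dewdney & Ott (1991) proved an upper bound of $O(m^{3/4})$ and a counting lower bound of $\Omega((m\log m)^{1/3})$. Horne & Hush (1993) and Indyk (1995) improved the upper bound to $O(\sqrt m)$. Horne and Hush also obtained $O(\sqrt{m\log m})$ with weights $\pm1$.

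The size $\Theta(\sqrt m)$ is commonly called optimal, but the matching lower bounds need extra assumptions. Indyk assumes polynomially bounded weights, and Horne and Hush assume that the state is encoded in $\lceil\log m\rceil$ neurons. To our knowledge, no construction with $o(\sqrt m)$ neurons was known, whatever the weights and the running time.

**Theoretical Understanding of Weight Precision.** There are $2^{(1+o(1))n^2}$ threshold functions of $n$ bits (Zuev, 1989). Hence $n$ neurons define $2^{(1+o(1))n^3}$ transition maps (Baldi & Vershynin, 2018). This count does not tell us whether a network can retrieve $n^3$ prescribed bits.

Networks with real-valued activations can extract many bits from one weight (Bartlett et al., 1998; Vardi et al., 2022), by passing the weight from layer to layer. A threshold neuron emits only one bit. Indeed, feedforward threshold networks with $w$ weights have VC dimension $O(w\log w)$ at any precision (Baum & Haussler, 1989). For recurrent threshold networks with $n$ neurons and inputs of length $k$, Koiran & Sontag (1998) proved the bounds $\Omega(w\log(k/w))$ and $O(wn+w\log(kw))$.

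**Delay.** The number of network steps per input letter is called the delay. The $O(\sqrt m)$ constructions have constant delay. Šíma (2014) let the delay grow with $m$ and traded it for energy, keeping the size at $\Theta(\sqrt m)$. We also treat delay as a resource. We show that both long weights and a growing delay are necessary for a polynomial improvement over $\sqrt m$.

### 1.1 Main Results

A network whose weights are integers in $[-W,W]$ has $p=\log(2W+1)$ bits of precision. Arbitrary real weights correspond to $p=\infty$. All logarithms are binary.

**Theorem 1.1 (Informal).** *Let $n^*=\max\{(m\log m)^{1/3},\sqrt{(m\log m)/p}\}$. Over a binary alphabet, for every precision $p$,*

1. *at no delay can networks with fewer than $n^*-3$ neurons simulate all $m$-state automata;*
2. *at a suitable delay, networks with $(1+o(1))n^*$ neurons simulate all $m$-state automata.*

In particular, the counting bound of Alon, Dewdney and Ott is attained, with leading constant one. The table gives three special cases. The earlier bounds in it are achieved with constant delay.

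| Weights | Earlier upper bound | Optimal size |
|---|---|---|
| In $\{-1,0,1\}$ | $O(\sqrt{m\log m})$ | $(1+o(1))\sqrt{m\log m/\log 3}$ |
| Polynomial, $W=m^c$ | $O(\sqrt m)$ for large enough $c$ | $(1+o(1))\sqrt{m/c}$ |
| Arbitrary | $O(\sqrt m)$ | $(1+o(1))(m\log m)^{1/3}$ |

When $p=o((m\log m)^{1/3})$, we obtain the optimal constant with polynomial delay. For longer weights, our construction with the optimal constant has delay exponential in its size. The optimal order of magnitude is much cheaper: $O((m\log m)^{1/3})$ neurons suffice with delay $O((m\log m)^{1/3})$. At that size, this delay is optimal up to a factor $O(\log^2m)$ (Theorem 2.7).

The same constructions show that $n$-neuron recurrent threshold networks have VC dimension $(1+o(1))n^2\min\{n,p\}$ at a suitable delay. They also show that the term $wn$ in the bound of Koiran and Sontag cannot be removed (Corollary 2.8).

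## 2 Technique Overview

This section states the results formally and outlines the constructions. The appendices contain complete proofs.

**Input Representation.** Fix the alphabet $\{0,\dots,\sigma-1\}$ with $\sigma\ge2$. All constants may depend on $\sigma$. A network has neurons $y_1,\dots,y_n\in\{0,1\}$, a specified initial configuration $y(0)$, and input lines $u_0,\dots,u_{\sigma-1}$. All neurons are updated simultaneously:
$$y_i(t+1)=\mathbf 1\Big[b_i+\sum_jw_{ij}y_j(t)+\sum_av_{ia}u_a(t)\ge0\Big].$$
We call the affine expression the *field* of neuron $i$. For an integer $W\ge1$, the network is *$W$-bounded* if all weights and biases are integers in $[-W,W]$. The value $W=\infty$ permits arbitrary reals.

At delay $\tau$, the input lines carry the one-hot encoding of the $k$-th letter $a_k$ during the times $(k-1)\tau\le t<k\tau$. No signal marks the start of a letter. The network *simulates* a deterministic automaton if, for every input and every $k\ge0$, we have $y_1(k\tau)=1$ exactly when $a_1\cdots a_k$ is accepted.

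Let $K(m,W,\tau)$ be the least $n$ for which there is a delay $\tau'\le\tau$ such that every automaton with at most $m$ states is simulated, at delay $\tau'$, by a $W$-bounded network with at most $n$ neurons. The delay is common to all these automata, so it cannot serve as hidden advice. Write $K(m,W)=\min_\tau K(m,W,\tau)$, and put
$$p=\log(2W+1),\qquad I=(\sigma-1)m\log m.$$

**Lower Bounds.** At least $2^I$ languages have $m$-state automata. A neuron is described by about $n\min\{n,p\}$ bits. Comparing the two counts, as Alon, Dewdney and Ott did, gives the lower bound on size. To account for delay, we count trajectories on a set of short words.

**Upper Bounds.** We use $N$ *storage neurons*, whose incoming weights hold a table, and a *controller* with $o(N)$ neurons. For each input letter, the controller reads the whole table.

A *scanner* is a fixed algorithm with a size parameter $N$ and a memory of $O(\log N)$ bits, retained between letters. It receives a letter, then receives the bits of a table $D\in\{0,1\}^L$ in order, and then outputs one bit. It spends $O(\log N)$ space and $\mathrm{poly}(N)$ time on each item. Its initial memory and its $0$-th output may be prescribed arbitrarily. A network *runs the scanner on $D$* at delay $\tau$ if $y_1(k\tau)$ is always the scanner's $k$-th output.

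**Lemma 2.1 (Automata as Scanners).** *There are a scanner and a length $L=I+O(m)$, depending only on $m$, with the following property. If $m\le N^3$, every automaton with at most $m$ states is simulated by the scanner on some table of length $L$.*

The remaining task is to store as long a table as the counting bound permits.

### 2.1 Tradeoff with Short Weights

We start with the simpler case, where a whole weight fits in the controller's memory.

**Theorem 2.2 (Tradeoff with Short Weights).** *If $p=o(I^{1/3})$, then $K(m,W)=(1+o(1))\sqrt{I/p}$. The upper bound holds with delay polynomial in $m$.*

The theorem follows from two lemmas, proved in Appendix B.1.

**Lemma 2.3 (Lower Bound).** *For all $m\ge2$ and all $W$,*
$$K(m,W)\ge\max\{I^{1/3},\sqrt{I/p}\}-\sigma-1.$$

**Lemma 2.4 (Upper Bound for Short Weights).** *Fix a scanner and $\varepsilon>0$. Let $N$ be sufficiently large, $p\le N$, and $L\le(1-\varepsilon)N^2p$. There is a delay $\tau\le\mathrm{poly}(N)$ such that, for every $D\in\{0,1\}^L$, a $W$-bounded network with $N+O(\sqrt N+p)$ neurons runs the scanner on $D$ at delay $\tau$.*

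*Proof overview.* Each weight $w_{ij}$ between storage neurons holds one digit in base $2W+1$. The controller switches on neuron $j$ alone. In the next step it lets neuron $i$ compare $w_{ij}$ with a reference value. Binary search on that value recovers the digit. The storage neurons form a square grid, so $O(\sqrt N)$ row and column lines suffice to address them.

*Proof of Theorem 2.2.* Lemma 2.3 gives the lower bound. Fix $0<\varepsilon<1/2$ and take $N=\lceil(1+\varepsilon)\sqrt{I/p}\rceil$. Then $p=o(N)$ and $m\le N^3$ for large $m$. Since $(1-\varepsilon)(1+\varepsilon)^2>1$, Lemma 2.4 applies to the table of Lemma 2.1. Let $\varepsilon$ tend to zero. ∎

### 2.2 Tradeoff with Arbitrary Weights: Theorem 1.1

The formal version of Theorem 1.1 is as follows.

**Theorem 2.5 (Tight Tradeoff).** *As $m\to\infty$, uniformly over $W\in\{1,2,\dots\}\cup\{\infty\}$,*
$$K(m,W)=(1+o(1))\max\{I^{1/3},\sqrt{I/p}\}.$$

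When $p$ is comparable to $N$, the reference value alone would occupy a constant fraction of the network. We therefore need a way to retrieve data without ever holding a weight in memory.

**Lemma 2.6 (Upper Bound for Long Weights).** *Fix a scanner and $\varepsilon>0$. Let $N$ be sufficiently large, $p\ge N^{2/3}$, and $L\le(1-\varepsilon)N^2\min\{N,p\}$. There is a delay $\tau\le2^N\mathrm{poly}(N)$ such that, for every $D\in\{0,1\}^L$, a $W$-bounded network with $N+O(N^{0.9})$ neurons runs the scanner on $D$ at delay $\tau$.*

*Proof overview.* Strong self-loops make the storage neurons a writable register $x\in\{0,1\}^N$. By cancelling the self-loop of neuron $i$ for one step, the controller evaluates a threshold function $f_i$ of the other $N-1$ bits. By stepping the register through all its values, it computes any Chow parameter of $f_i$ modulo a small prime. These residues form a fingerprint of $O(N^2\log N)$ bits that determines $f_i$.

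We show that about $2^{N\min\{N,p\}}$ functions $f_i$ are available at precision $p$. A linear hash maps their fingerprints onto at least half of all strings of length about $N\min\{N,p\}$. We choose $f_i$ so that its hash, after one of a few shifts, equals the $i$-th block of the table. The hash and the shifts are shared by all neurons, so they fit in a much smaller auxiliary memory. The details are in Appendix B.2.

*Proof of Theorem 2.5.* Lemma 2.3 gives the lower bound. Fix $0<\varepsilon<1/2$ and take
$$N=\big\lceil(1+\varepsilon)\max\{I^{1/3},\sqrt{I/p}\}\big\rceil.$$
Then $m\le N^3$ and $N^2\min\{N,p\}\ge(1+\varepsilon)^2I$. For large $m$, the table of Lemma 2.1 therefore has length at most $(1-\varepsilon)N^2\min\{N,p\}$. Apply Lemma 2.4 if $p<N^{2/3}$, and Lemma 2.6 otherwise. Both give $N+O(N^{0.9})$ neurons, with constants independent of $W$. Let $\varepsilon$ tend to zero. ∎

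### 2.3 Overview of Bounded-Delay Results

If we give up a constant factor in size, a dedicated circuit can perform the binary search at constant cost per bit. This gives the following tradeoff, proved in Appendix C.

**Theorem 2.7 (Tradeoff with Bounded Delay).** *There are constants $c,C,\tau_0>0$ such that, for all large $m$, all $W$ and all $\tau\ge\tau_0$,*
$$c\max\Big\{I^{1/3},\sqrt{I/p},\frac{\sqrt{I/\tau}}{\log m}\Big\}\le K(m,W,\tau)\le C\max\Big\{I^{1/3},\sqrt{I/p},\sqrt{I/\tau}\Big\}.$$

For example, with $p=m^{\alpha}$ and $\tau=m^{\beta}$, where $\alpha,\beta>0$, the optimal size is $m^{(1-\min\{\alpha,\beta,1/3\})/2+o(1)}$.

**Corollary 2.8 (VC Dimension).** *Consider the languages recognized by $W$-bounded $n$-neuron networks at a given delay.*

1. *The maximum over delays of the VC dimension of this class is $(1+o(1))n^2\min\{n,p\}$.*
2. *For $W=\infty$ and some delay $O(n)$, the class shatters $\Omega(n^3)$ words of length $O(\log n)$.*

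In the second statement, the network has $w=\Theta(n^2)$ weights, runs for $O(n\log n)$ steps, and shatters $\Omega(wn)$ inputs.

## 3 Conclusion

Given enough time per letter, recurrent threshold networks meet the counting bound for simulating automata, at every precision and with the optimal leading constant. In this sense, essentially all the information that their weights can express is retrievable by the network itself.

Two questions about delay remain. One is whether the optimal constant can be reached with polynomial delay when the weights are long. The other is to close the factor $\log m$ in Theorem 2.7.

## A Notations and Preliminaries

We write $[k]=\{1,\dots,k\}$, and $x_{-i}$ for the vector $x$ with coordinate $i$ removed. A neuron is *on* when its value is $1$.

We use two consequences of Chebyshev's estimates: the $k$-th prime is $O(k\log k)$, and the interval $(2^{s-1},2^s]$ contains $\Omega(2^s/s)$ primes. We also use the following case of Sauer's lemma (1972): affine halfspaces in $\mathbb R^{k-1}$ induce at most $(A+1)^k$ labelings of any $A$ points.

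### A.1 Threshold Functions

A threshold function on $\{0,1\}^d$ has the form $f(x)=\mathbf 1[\varphi(x)\ge0]$ with $\varphi$ affine. Its *Chow parameters* are the $d+1$ integers $\sum_xf(x)$ and $\sum_xf(x)x_j$, for $j\in[d]$.

**Lemma A.1 (Chow, 1961).** *A threshold function is determined by its Chow parameters. In particular, there are at most $2^{(d+1)^2}$ threshold functions of $d$ bits.*

*Proof.* Increase the bias of $f$ slightly, so that $\varphi$ never vanishes on the cube and $f$ is unchanged. If a Boolean function $g$ has the same Chow parameters, then $\sum_x(f(x)-g(x))\varphi(x)=0$. Every term with $f(x)\ne g(x)$ is positive, so $f=g$. Each parameter takes at most $2^d+1\le2^{d+1}$ values. ∎

**Theorem A.2 (Odlyzko, 1988).** *Let $k=\lfloor d-10d/\ln d\rfloor$, and choose $x^1,\dots,x^k$ independently and uniformly from $\{\pm1\}^d$. With probability $1-o(1)$ as $d\to\infty$, their real span contains no point of $\{\pm1\}^d$ other than $\pm x^1,\dots,\pm x^k$.*

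### A.2 Computations with Bounded Weights

A neuron with zero field, initialized to $1$, is always on. With $r$ such neurons, a $W$-bounded network can supply any integer bias of magnitude at most $rW$. Similarly, $r$ identical copies of a neuron can supply an outgoing weight of magnitude at most $rW$. A conjunction of $r$ literals is one neuron with weights $\pm1$ and a bias of magnitude at most $r$. A disjunction of any number of neurons is one neuron with weights $1$ and bias $-1$.

We divide time into *rounds* of six steps, numbered $0,\dots,5$.

**Lemma A.3 (Controller).** *Fix a one-tape Turing machine that uses $S$ cells, and let $P\le\mathrm{poly}(N)$ be a power of two. A $1$-bounded network with $O(S+\log^2N)$ neurons executes one machine step per round, with the following properties.*

1. *The machine's configuration appears on designated neurons at time $0$. These neurons are off at times $1,\dots,5$.*
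2. *A machine step may depend on the input lines and on $O(1)$ external* answer neurons, *all sampled at time $4$. It may also depend on whether the number of elapsed rounds is divisible by $P$.*

*Proof.* Encode each cell by a one-hot vector recording its symbol and, if the head is there, the machine's state. Append a binary counter modulo $P$. Copy these bits through four further layers, so that they are available at time $4$. Along the way, compute whether the counter is zero.

Each bit of the next configuration depends on three adjacent cells, the zero flag and the sampled bits. It therefore has a DNF of constant size. Each bit of the incremented counter has a DNF with $O(\log N)$ terms, each of length $O(\log N)$.

A ring of six neurons supplies a clock that is on only at time $4$. Include this clock in every term. The terms can then be on only at time $5$, and their disjunctions only at time $0$. These disjunctions are the designated neurons. ∎

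Parameters such as $N$ and $L$ are written on the initial tape. The output neuron is the designated neuron indicating that a fixed cell holds the symbol $1$.

**Exact Timing.** We divide the work on a letter into *tasks*, each taking fewer than $P$ rounds. After a task, the machine idles until the counter returns to zero. If every letter takes exactly $U$ tasks, the delay is exactly $6PU$.

**Commands and Lines.** The machine issues a command by writing it in a fixed block of cells and then visiting the first cell in a special state. An *early line* is the conjunction of the neuron signalling this event with $O(\log N)$ literals describing the command. It can be on only at time $1$. A *late line* is a one-step delayed copy of such a conjunction, so it can be on only at time $2$. An $h$-bit number in a command is delivered by $h$ lines.

**Addressing.** Place $N$ storage neurons in a grid of side $\lceil\sqrt N\rceil$. A set of *address lines* has one line for each row and one for each column. To address neuron $i$, the controller activates the lines of its row and its column. Let $\alpha_j$ be the number of active address lines passing through neuron $j$. Then $\alpha_i=2$, while $\alpha_j\le1$ for $j\ne i$.

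## B Proofs of Section 2

### B.1 Proofs of the Tradeoff with Short Weights

We first prove the lower bound.

*Proof of Lemma 2.3.* Take the state set $\mathbb Z_m$, with $0$ as the initial state and the only accepting state. Let letter $0$ add one, and let each other letter $a$ act by an arbitrary map $g_a$. The word $0^qa0^j$ is accepted exactly when $g_a(q)+j\equiv0\pmod m$. Different choices of the maps therefore give $m^{(\sigma-1)m}=2^I$ different languages.

Pad all networks to exactly $n$ neurons, and put $k=n+\sigma+1$. A neuron has $k$ coefficients. By Lemma A.1, it computes one of at most $2^{k\min\{p,k\}}$ functions. At a fixed delay, these functions and the initial configuration determine the language. The logarithm of the number of languages is thus at most
$$n+nk\min\{p,k\}\le k^2\min\{p,k\}.\tag{1}$$
It follows that $k^3\ge I$ and $k^2p\ge I$. ∎

For the upper bound, we encode an automaton while leaving the edges of a spanning tree implicit. This is the usual device in succinct representations of automata; see Chakraborty et al. (2023).

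*Proof of Lemma 2.1.* Number the $m'\le m$ reachable states $0,\dots,m'-1$ in breadth-first order, exploring letters in increasing order. Give transition $(q,a)$ the position $\sigma q+a$. Mark a transition if the search discovers a new state through it. The $k$-th marked transition then leads to state $k$, and $(\sigma-1)m'+1$ transitions are unmarked.

The table lists the marks, then the targets of the unmarked transitions in order, and then the acceptance bits. Pad each part to its length for $m'=m$. The total length is
$$\sigma m+((\sigma-1)m+1)\lceil\log m\rceil+m=I+O(m).$$

The scanner remembers the current state $q$. On letter $a$, it sets $\pi=\sigma q+a$ and counts the number $k$ of marks at positions at most $\pi$. If position $\pi$ is marked, the next state is $k$. Otherwise it is the $(\pi+1-k)$-th listed target. The scanner outputs the acceptance bit of that state. It uses $O(\log m)=O(\log N)$ space. ∎

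We state the memory construction separately because Appendix B.2 uses it again.

**Lemma B.1 (Lookup Bank).** *Fix $\varepsilon>0$, let $N$ be sufficiently large, and let $p\le N$. Any string of at most $(1-\varepsilon)N^2p$ bits can be stored in $N+O(\sqrt N+p)$ $W$-bounded neurons, lines included. The controller can read any specified bit using $\mathrm{poly}(N)$ rounds and $O(p+\log N)$ cells.*

*Proof.*

**Encoding.** Put $g=\lceil(\log N)/p\rceil$. A group of $g$ digits in base $2W+1$ can encode $\lfloor gp\rfloor$ bits. Since $gp\ge\log N$, an array of digits $e_{ij}\in\{0,\dots,2W\}$, for $i,j\in[N]$, can encode
$$\lfloor N^2/g\rfloor\lfloor gp\rfloor=(1-o(1))N^2p$$
bits. Set $w_{ij}=e_{ij}-W$.

**Construction of the Weights.** A command specifies $(i,j,\rho)$, with $0\le\rho\le2W$. Early lines address neuron $j$. Late lines address neuron $i$ and deliver $\rho$ in binary. Storage neuron $k$ has field
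$$\sum_{l}w_{kl}x_l+W-\hat\rho+3W(\alpha_k-2).$$
Here $x$ is the state of the storage neurons, $\hat\rho$ is the number currently on the lines that deliver $\rho$, and $\alpha_k$ counts both early and late address lines. The bias and the weights from lines have magnitude at most $5W$, so a constant number of copies makes the network $W$-bounded. The answer neuron is the disjunction of all storage neurons. Initially all storage neurons are off.

**One Comparison.** If at most one storage neuron is on, every neuron that is not addressed has field at most $W+W-3W<0$.

At time $1$, all storage neurons are off and $\hat\rho=0$, so neuron $j$ has field $W$. At time $2$, therefore, only neuron $j$ is on, and neuron $i$ has field $e_{ij}-\rho$. At time $3$, neuron $i$ is on exactly when $e_{ij}\ge\rho$, and all other storage neurons are off. This also holds when $i=j$. At time $4$, the answer neuron reports the comparison and all storage neurons are off again.

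**Wrapping Up.** Binary search recovers a digit with $O(p)$ comparisons. To read a bit, the controller recovers the $g$ digits of its group and converts them to binary. This takes polynomial time and $O(gp)=O(p+\log N)$ space. ∎

*Proof of Lemma 2.4.* Store $D$ in a lookup bank. For each letter, the controller reads all $L\le N^3$ bits and passes them to the scanner. This is a single task, whose length has a polynomial bound independent of $D$. By Lemma A.3, the controller has $O(p+\log^2N)$ neurons, and the delay is the same for all tables. ∎

### B.2 Tight Tradeoff for Arbitrary Weights

We need a version of Zuev's count for bounded weights. As in his proof, the starting point is Theorem A.2. We control the size of the weights by reducing modulo a random prime.

**Lemma B.2 (Counting with Bounded Weights).** *Let $V$ be an integer with $\log V\ge\sqrt N$. Let $\mathcal F$ be the set of threshold functions of $N-1$ bits that have integer coefficients of magnitude at most $V$. Then, uniformly in $V$,*
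$$\log|\mathcal F|\ge(1-o(1))N\min\{N,\log V\}.$$

*Proof.* Put
$$c=\lceil\log N\rceil+1,\qquad d=N-2-c,\qquad s=\min\{d,\lfloor\log V-\log N-1\rfloor\}.$$
For a prime $q\in(2^{s-1},2^s]$ and a vector $w\in\{0,\dots,q-1\}^d$, define
$$Z(q,w)=\{x\in\{\pm1\}^d:\langle w,x\rangle\equiv0\pmod q\}.$$

**From Sets to Functions.** Consider
$$f(x,z,e)=\mathbf 1[\langle w,x\rangle-q(z-d)-e\ge0],$$
where $z$ is a $c$-bit nonnegative integer and $e$ is one bit. Substituting $x_j=2x'_j-1$ makes this a threshold function of $N-1$ bits. Its coefficients have magnitude at most $2Nq\le V$, so $f\in\mathcal F$.

We have $|\langle w,x\rangle|<dq$ and $2^c>2d$. Hence $x\in Z(q,w)$ exactly when some $z$ satisfies $f(x,z,0)=1$ and $f(x,z,1)=0$. Thus $f$ determines $Z(q,w)$, and it suffices to count these sets.

**Covering Tuples by Small Sets.** Let $k=\lfloor d-10d/\ln d\rfloor$. Call a $k$-tuple of points of $\{\pm1\}^d$ *good* if its real span contains at most $2k$ such points. By Theorem A.2, at least half of all $2^{dk}$ tuples are good when $N$ is large.

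Fix a good tuple, and let $r$ be its real rank. Choose $q$ uniformly among the permitted primes. Then choose $w$ uniformly among the vectors orthogonal modulo $q$ to every member of the tuple. The set $Z(q,w)$ contains the tuple.

Let $x\in\{\pm1\}^d$ lie outside the real span. The matrix formed by the tuple and $x$ has a nonzero minor $\Delta$ of order $r+1$. Since $|\Delta|\le d!$, it has at most $d\log d$ prime factors. If $q\nmid\Delta$, the matrix has rank $r+1$ modulo $q$, while the tuple has rank at most $r$. In that case $\langle w,x\rangle$ is uniform modulo $q$. Consequently,
$$\Pr[x\in Z(q,w)]\le O\Big(\frac{sd\log d}{2^s}\Big)+2^{1-s}\le d^32^{-s}$$
for large $N$. Summing over $x$ gives
$$\mathbb E|Z(q,w)|\le2k+d^32^{d-s}\le2d^32^{d-s}.$$

**Wrapping Up.** Every good tuple lies in some set $Z(q,w)$ of size at most $2d^32^{d-s}$. One such set contains at most $(2d^32^{d-s})^k$ tuples. Therefore
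$$|\mathcal F|\ge\frac12\Big(\frac{2^s}{2d^3}\Big)^k.$$
Finally, $k=(1-o(1))N$ and $s-3\log d-1=(1-o(1))\min\{N,\log V\}$. ∎

Define the *fingerprint* $\chi(f)\in\{0,1\}^\Lambda$ of $f\in\mathcal F$ as the list of its $N$ Chow parameters modulo each of the first $N$ primes. Each residue is written with the same number $O(\log N)$ of bits, so $\Lambda=O(N^2\log N)$. The parameters are at most $2^{N-1}$, and the product of the primes is at least $2^N$. By the Chinese remainder theorem and Lemma A.1, $\chi$ is injective.

We next represent a block of data by a function whose fingerprint hashes to that block. Storing a message as the hash of an admissible word is an idea from coding for defective memories (Kuznetsov & Tsybakov, 1974). We use convolution hashing (Mansour et al., 1993) and covering by random shifts (Lautemann, 1983).

**Lemma B.3 (Encoding by Hashing).** *Let $B=\lfloor\log|\mathcal F|\rfloor$ and $J=\lceil\log N\rceil+1$. For any blocks $D^1,\dots,D^N\in\mathbb F_2^B$, there exist a matrix $T\in\mathbb F_2^{B\times\Lambda}$ of the form $T_{ab}=t_{a+b}$, shifts $s^1,\dots,s^J\in\mathbb F_2^B$, indices $j_i\in[J]$ and functions $f_i\in\mathcal F$ such that*
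$$D^i=T\chi(f_i)+s^{j_i}\qquad\text{for all }i\in[N].\tag{2}$$

*Proof.* Fix a set $X$ of exactly $2^B$ fingerprints, and choose the bits $t_2,\dots,t_{B+\Lambda}$ independently and uniformly. For $z\ne0$, let $b$ be its last nonzero coordinate. Then $(Tz)_a$ is $t_{a+b}$ plus a function of earlier bits, so $Tz$ is uniform.

The expected number of ordered pairs $(z,z')\in X^2$ with $Tz=Tz'$ is therefore at most $2^{B+1}$. Fix a matrix for which the number is at most this. By Cauchy–Schwarz, $|TX|\ge|X|^2/2^{B+1}=2^{B-1}$.

Now choose the shifts independently and uniformly. For each $i$, the probability that no $D^i+s^j$ lies in $TX$ is at most $2^{-J}\le1/(2N)$. A union bound completes the proof. ∎

*Proof of Lemma 2.6.* If $W=\infty$, replace it by $2^{2N}$, which leaves $\min\{N,p\}$ unchanged. Put $V=\lfloor W/(16N)\rfloor$ and $M=NV+1$. Then $\log V\ge p-\log N-7\ge\sqrt N$ for large $N$.

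**Encoding.** Lemmas B.2 and A.1 give
$$(1-o(1))N\min\{N,p\}\le B\le N^2.$$
For large $N$, we can therefore pad $D$ to $NB$ bits, split it into $N$ blocks, and apply Lemma B.3. Write $f_i=\mathbf 1[\varphi_i\ge0]$ with integer coefficients of magnitude at most $V$. Then $|\varphi_i|<M$ on the cube.

The bits defining $T$, the shifts and the indices $j_i$ have total length $O(N^2\log N)$. Store them in a lookup bank with $N'=\lceil N^{0.9}\rceil$ storage neurons and weight bound $W'=2^{\lceil N^{0.3}\rceil}\le W$. By Lemma B.1, this bank has $O(N^{0.9})$ neurons and holds $\Omega(N^{2.1})$ bits, which is enough.

**Construction of the Weights.** Take $N$ further storage neurons, with state $x$. For each $\lambda\in\{-3,-2,2,3\}$, provide a set of early address lines of weight $\lambda M$. A command activates at most one set. Give neuron $i$ the field
$$\varphi_i(x_{-i})+4M(2x_i-1)+\lambda M\alpha_i.$$
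All coefficients have magnitude at most $8M\le16NV\le W$. There are three cases of interest.

- *Hold.* If $\alpha_i\le1$, the first and last terms have total magnitude less than $4M$. The neuron keeps its value.
- *Write.* If $\alpha_i=2$, then $\lambda=3$ sets the neuron to $1$, and $\lambda=-3$ sets it to $0$.
- *Probe.* If $\alpha_i=2$ and $\lambda=-2(2x_i-1)$, the last two terms cancel. The neuron takes the value $f_i(x_{-i})$.

**Reading the Register.** Let $h=\lceil\sqrt N\rceil$, and let $X_r\in[0,2^h)$ be the integer whose binary digits are the neurons in row $r$. Add one neuron per row, with field
$$X_r-\hat\rho+2^h(\ell_r-1).$$
Here $\ell_r$ is a late line that selects row $r$, and $\hat\rho$ is an $h$-bit number delivered by late lines. These weights are permitted because $2^h\le W$ for large $N$.

The row neuron is on at time $3$ exactly when row $r$ was selected and $X_r\ge\hat\rho$. The disjunction of the row neurons is a second answer neuron. By binary search, the controller reads any row, and hence any bit $x_i$, using $O(\sqrt N)$ cells.

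To evaluate $f_i(x_{-i})$, the controller reads $x_i$, probes neuron $i$, reads the new value, and writes back the old one. This takes $\mathrm{poly}(N)$ rounds and leaves $x$ unchanged.

**Computing a Fingerprint Bit.** A bit of $\chi(f_i)$ is a bit of one Chow parameter modulo one prime. The controller finds this prime and sets $x=0$. It then repeats the following operations:

1. Evaluate $f_i(x_{-i})$.
2. Add the corresponding term of the Chow parameter to a counter modulo the prime.
3. Increment $x_{-i}$ as a binary number, reading and writing one bit at a time.

It stops when the increment overflows, which happens after exactly $2^{N-1}$ iterations. The loop variable resides in the storage neurons, so the controller needs only $O(\sqrt N)$ cells.

**Wrapping Up.** By (2), bit $a$ of block $i$ equals
$$s^{j_i}_a+\sum_{b=1}^{\Lambda}t_{a+b}\,\chi(f_i)_b\pmod2.$$
The controller accumulates this sum one term at a time, obtaining $t_{a+b}$, $j_i$ and $s_a^{j_i}$ from the lookup bank. For each letter, it produces the $L$ bits of $D$ in order and passes them to the scanner.

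Make each iteration of the enumeration one task. Make the work before, between and after the enumerations into one task each. Every task takes $\mathrm{poly}(N)$ rounds, and every letter takes exactly $L\Lambda(2^{N-1}+1)+1$ tasks. The delay is thus independent of $D$ and at most $2^N\mathrm{poly}(N)$.

The controller, its lines and the row neurons number $O(\sqrt N)$. With the lookup bank and the main storage neurons, the total is $N+O(N^{0.9})$. ∎

## C Tradeoff with Bounded Delay

### C.1 Lower Bound

Automata with $m$ states have VC dimension $\Theta(m\log m)$ (Ishigami & Tani, 1997). We need the shattered words to be short, so we include the standard construction.

**Lemma C.1 (Shattering Short Words).** *For large $m$, there is a length $\ell=O(\log m)$ with $2^\ell\ge(m\log m)/16$ such that every subset of $\{0,1\}^\ell$ is the language of an automaton with at most $m$ states.*

*Proof.* Put $h=\lfloor\log m\rfloor-1$, $d=\lfloor\log\log m\rfloor-1$ and $\ell=h+d$. Take the distinct residual languages as states. Binary prefixes shorter than $h$ contribute at most $2^h\le m/2$ residuals. For $0\le j\le d$, binary prefixes of length $\ell-j$ contribute at most $2^{2^j}\le\sqrt m$. All other prefixes have the empty residual. The total is at most $m/2+(d+1)\sqrt m+1\le m$. ∎

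**Lemma C.2 (Delay Lower Bound).** *For large $m$ and all $\tau\ge1$, $K(m,\infty,\tau)=\Omega\big(\sqrt{m/(\tau\log m)}\big)$.*

*Proof.* Fix the common delay $\tau'\le\tau$. Run an $n$-neuron network on all $A=2^\ell$ words of Lemma C.1 in parallel, and count the possible joint trajectories as the network varies.

There are $2^n$ initial configurations. Given the trajectories up to time $t$, the next values of one neuron are a labeling of $A$ known points of $\mathbb R^{n+\sigma}$ by a halfspace. By Sauer's lemma, the joint trajectory has at most $(A+1)^{n(n+\sigma+1)}$ extensions by one step.

There are at most $\ell\tau$ steps, and all $2^A$ output patterns must occur. Hence
$$A\le n+n(n+\sigma+1)\,\ell\tau\log(A+1)=O(n^2\tau\log^2m).$$
The claim follows from $A\ge(m\log m)/16$. ∎

### C.2 Upper Bound

**Lemma C.3 (Fast Upper Bound).** *There is a constant $c_0$ with the following property. For large $m$ and every integer $1\le d\le\min\{\log(W+1),I^{1/3}\}$, every automaton with at most $m$ states is simulated at delay $c_0(d+1)$ by a $W$-bounded network with $O(\sqrt{I/d})$ neurons.*

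*Proof.*

**Layout.** An *address* is a state followed by a letter, both in binary. There are $A=2^{\lceil\log m\rceil+\lceil\log\sigma\rceil}$ addresses. The *entry* at an address consists of the next state and its acceptance bit, and has $\beta=\lceil\log m\rceil+1$ bits. Unused entries are zero.

Let $g$ be the least power of two with $g\beta\ge d$, so that $g\beta\le\max\{\beta,2d\}$. Group consecutive entries into pages of $g$ entries. Split each page into $H=\lceil g\beta/d\rceil$ chunks of $d$ bits, padding if necessary. Then $Hd\le2g\beta$, and the total number of chunks is $Q=AH/g=\Theta(I/d)$.

Let $J$ be the power of two with $\sqrt Q\le J<2\sqrt Q$, and put $R=A/(gJ)=Q/(HJ)$. Since $H=O(\log m)$ and $Q=\Omega(I^{2/3})$, we have $R\ge1$ for large $m$. Also $RH\le\sqrt Q$. All of $J,R,g$ are powers of two, so the address bits split into three indices $(j,i,e)\in[J]\times[R]\times[g]$. The pair $(j,i)$ names a page, and $e$ names an entry in it. Let $E_{j,i,h}\in[0,2^d)$ be chunk $h$ of that page.

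**One Iteration.** We describe a constant-depth threshold circuit that updates the automaton's state, the output bit, $H$ registers $r_1,\dots,r_H$ of $d$ bits each, and a cyclic one-hot phase counter $\phi_1,\dots,\phi_{d+1}$. Each letter starts in phase $1$ with all registers zero.

Conjunctions decode the address into one-hot vectors $s$, $s'$ and $s''$ for $j$, $i$ and $e$. For every $i'\in[R]$ and $h\in[H]$, include a gate with field
$$\sum_{j'\in[J]}E_{j',i',h}\,s_{j'}-r_h-\sum_{t=1}^d2^{d-t}\phi_t+2^d(s'_{i'}-1).$$
This gate is off unless $i'=i$. In phase $t\le d$, the disjunction of these gates over $i'$ therefore tests whether $E_{j,i,h}\ge r_h+2^{d-t}$. If so, the circuit sets the bit of value $2^{d-t}$ in $r_h$.

After $d$ phases, $r_h=E_{j,i,h}$ for every $h$. In phase $d+1$, the circuit uses $s''$ to select entry $e$ from the registers. It writes that entry to the state and the output bit, and clears the registers.

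**Wrapping Up.** The number of gates is
$$O(J+RH+Hd+g\beta)=O(\sqrt{I/d}+d+\log m)=O(\sqrt{I/d}),$$
because $d\le I^{1/3}$. The only weights that may exceed $W$ are those equal to $2^d\le2W$, and we realize them by duplicating the gates $s'_{i'}$. The biases are supplied by $O(\log m)$ always-on neurons.

Insert copy gates so that the circuit has exactly $c_0$ layers, for a constant $c_0$, with wires only between consecutive layers. This increases the size by a constant factor. Feed the last layer back into the first. The resulting network performs one iteration every $c_0$ steps, and so processes one letter every $c_0(d+1)$ steps. ∎

*Proof of Theorem 2.7.* The lower bound combines Lemmas 2.3 and C.2. For the upper bound, take $\tau_0=2c_0$ and apply Lemma C.3 with
$$d=\big\lfloor\min\{\log(W+1),\ I^{1/3},\ \tau/c_0-1\}\big\rfloor.$$
Since $\log(W+1)\ge\max\{1,p/2\}$, we have $d\ge1$ and $d=\Omega(\min\{p,I^{1/3},\tau\})$. ∎

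*Proof of Corollary 2.8.* The VC dimension is at most the logarithm of the number of languages, so (1) gives the upper bound in the first statement.

For the lower bound, use the scanner that treats its last $\lceil\log L\rceil$ binary letters as an address and outputs the table bit at that address. As $D$ ranges over $\{0,1\}^L$, the resulting languages shatter $L$ words. Apply Lemma 2.4 if $p<N^{2/3}$, and Lemma 2.6 otherwise, with $N=n-O(n^{0.9})$ and $L=\lfloor(1-\varepsilon)N^2\min\{N,p\}\rfloor$. Let $\varepsilon$ tend to zero.

For the second statement, apply Lemma C.3 with $d=\lfloor I^{1/3}\rfloor$. Choose $m$ so that $I=\Theta(n^3)$ and the network has at most $n$ neurons. Its delay is $O(n)$, and Lemma C.1 supplies $\Omega(m\log m)=\Omega(n^3)$ shattered words of length $O(\log n)$. ∎
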